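# Power Cost and Backlog in Distributed Data Centers: A Short Weak Duality Analysis of the SAVE Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the performance theorem of Yao, Huang, Sharma, Golubchik, and Neely for their two-time-scale algorithm SAVE, and corrects its statement. The usual argument first establishes that an optimal stationary randomized policy exists. We replace that step by one telescoping sum. We work in the original i.i.d. model, with its timing made explicit and with routing that either pads unused capacity or allows individual links to idle. We prove the original cost bound with a smaller constant. We do the same for the original backlog bound when the capacity slack is measured at every queue. When slack is measured only at the front ends, as the original statement literally reads, we show that the backlog bound is false. For that case we prove a corrected bound, provided routing can be paused and every cluster has positive capacity.

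**Index Terms**—Data center, power management, Lyapunov optimization, weak duality

## 1 Introduction

An operator of several data centers can lower its electricity bill by moving work to cheaper sites and postponing it to cheaper hours. The SAVE algorithm of Yao et al. [1] does both. It chooses routes and active servers once every $T$ slots, and server speeds in every slot. The main result of [1], its Theorem 2, states that if the arrival rates have slack $\epsilon$ within the capacity region, then the average cost and backlog satisfy

$$f_{av}^{\rm SAVE}\le f_{av}^*+\frac{B_2}{V},\qquad \overline Q_T\le\frac{B_2+Vf_{max}}{\epsilon}.$$

Here $f_{av}^*$ is the optimal cost, $V$ is a control parameter, and $B_2$ and $f_{max}$ are explicit constants.

The standard proofs of such bounds are of two kinds. The first compares the algorithm with an optimal stationary randomized policy [1], [2], [3], [4]. The second compares it with a dual function, which is related to $f_{av}^*$ through a convexified static program [5], [6]. Both need a separate theorem showing that stationary randomized decisions can match any stable policy. In [1], this is Theorem 1, whose proof is omitted with a reference to Carathéodory's theorem.

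No such theorem is needed. Give each queue a *fixed* nonnegative weight. Under any policy, the expected scaled cost plus the expected change in weighted backlog is at least the dual function at those weights. The changes telescope, and stability removes them from the average. Since this holds for all weights, it holds for the backlogs that SAVE observes.

The results of this paper are as follows.

- We derive the cost and backlog bounds from two elementary lemmas, with $B_2$ replaced by a smaller constant. The cost bound needs no slack. The backlog bound uses slack $\epsilon$ at all queues, front-end and back-end (see Section 4). Both hold under the timing and routing conventions of Section 2.3.
- With slack at the front ends only, which is the literal hypothesis of [1], the printed backlog bound is false (see Section 5.1). We prove it up to an explicit factor when routing can be paused and all clusters have positive capacity. The corrected bound is asymptotically tight in our counterexample.
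- We show that the routing convention cannot simply be dropped, because the cost bound can then fail (see Section 5.2).

## 2 Problem Formulation

### 2.1 The Workload, Server, and Cost Model

There are $M$ data centers, each with a front-end queue and a back-end queue. Time is slotted, and *frame* $k$ consists of the slots $kT,\dots,kT+T-1$. Front end $i$ receives work $A_i(t)\in[0,A_{max}]$ with mean $\lambda_i$. The arrival vectors are i.i.d. over slots.

A policy makes three decisions:

- routing rates $(\mu_{i1}(t),\dots,\mu_{iM}(t))\in\mathcal R_i$, where $\mathcal R_i\subset\mathbb R_+^M$ is compact and enforces $\sum_j\mu_{ij}(t)\le\mu_{max}$;
- the number of active servers $N_j(t)\in\{N^j_{min},\dots,N_j\}$, which is constant within a frame;
- the server speed $b_j(t)\in[0,b_{max}]$.

The price vector is redrawn i.i.d. every $T_1$ slots, where $T_1$ divides $T$. The price $p_j(t)$ at site $j$ has distribution $\pi_j$ on a finite subset of $[0,p_{max}]$. Site $j$ pays $f_j(t)=p_j(t)P_j(N_j(t),b_j(t))$, where $0\le P_j\le P_{max}$. Thus $f(t)=\sum_jf_j(t)$ lies between $0$ and $f_{max}=MP_{max}p_{max}$. Neither $P_j$ nor $\mathcal R_i$ is assumed convex.

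### 2.2 The Cost Minimization Problem

Let $x_{ij}(t)\in[0,\mu_{ij}(t)]$ be the amount that enters back end $j$ from front end $i$. Starting from any fixed nonnegative backlogs,

$$Q_i^F(t+1)=\max\Big[Q_i^F(t)-\sum_j\mu_{ij}(t),0\Big]+A_i(t),\tag{1}$$

$$Q_j^B(t+1)=\max\big[Q_j^B(t)-N_j(t)b_j(t),0\big]+\sum_ix_{ij}(t).\tag{2}$$

Bold vectors have $2M$ entries, one per queue, as in $\boldsymbol Q=(Q_1^F,\dots,Q_M^F,Q_1^B,\dots,Q_M^B)$. The arrival vector $\boldsymbol A(t)$ and its mean $\boldsymbol\lambda$ have zeros in the back-end entries. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1^F,\mathbf 1^B$ for the indicator vectors of the front and back ends.

A policy $\Pi$ is *stable* if

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\{\mathbf 1\cdot\boldsymbol Q(\tau)\}<\infty.\tag{3}$$

The two performance measures are

$$f_{av}^\Pi=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\{f(\tau)\},\qquad \overline Q_T=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\{\mathbf 1\cdot\boldsymbol Q(kT)\}.$$

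The optimal cost $f_{av}^*$ is the infimum of $f_{av}^\Pi$ over stable policies, or $+\infty$ if there are none.

### 2.3 Model Discussion

Three points in the model need to be made precise.

*Timing.* Policies may be randomized and may depend on the history. Servers are activated before the frame's prices and arrivals are revealed, and those prices and arrivals are independent of everything earlier, including the activation decision. This matches SAVE's activation rule in [1], which conditions only on the backlogs.

*Routing.* In [1], the back-end recursion is given only as an inequality, which amounts to $x_{ij}\le\mu_{ij}$. To define $f_{av}^*$, one must also say what is delivered when a front end is short of work. We allow either of two usual conventions:

- **Padding.** Unused capacity is filled with dummy work, so $x_{ij}=\mu_{ij}$. The compact sets $\mathcal R_i$ are arbitrary.
- **Idling.** Only real work moves, so $\sum_jx_{ij}=\min[Q_i^F,\sum_j\mu_{ij}]$, split in any way. Links can be switched off: replacing entries of a vector in $\mathcal R_i$ by zeros gives a vector in $\mathcal R_i$.

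*Capacity region.* As in the general network model of [2], we define capacity by allowing exogenous arrivals at every queue, with back-end arrivals added to the right side of (2). Let $\boldsymbol\Lambda\subset\mathbb R_+^{2M}$ be the closure of the set of means of bounded i.i.d. arrival processes that admit a stable policy. Slack at every queue means $\boldsymbol\lambda+\epsilon\mathbf 1\in\boldsymbol\Lambda$. Rate vectors in [1] have only $M$ entries, so the hypothesis printed there gives only $\boldsymbol\lambda+\epsilon\mathbf 1^F\in\boldsymbol\Lambda$. We treat both hypotheses.

## 3 The SAVE Algorithm

Fix $V>0$. For weights $\boldsymbol q\in\mathbb R_+^{2M}$, define

$$r_i(\boldsymbol q)=\max_{(\mu_{i1},\dots,\mu_{iM})\in\mathcal R_i}\ \sum_j\mu_{ij}\,(q_i^F-q_j^B),\tag{4}$$

$$h_j(\boldsymbol q)=\min_{n\in\{N^j_{min},\dots,N_j\}}\ \sum_p\pi_j(p)\min_{0\le b\le b_{max}}\big[VpP_j(n,b)-q_j^Bnb\big].\tag{5}$$

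At the start of frame $k$, SAVE sets $\boldsymbol q=\boldsymbol Q(kT)$ and acts as follows.

- *Routing.* Front end $i$ uses a maximizer of (4) throughout the frame.
- *Activation.* Site $j$ activates a number of servers that attains the outer minimum in (5).
- *Speed.* In each slot, site $j$ uses a speed that attains the inner minimum in (5) at the current price.

These are rules (5)–(7) of [1]. As those rules presuppose, the minima are attained and the expectation over prices is exact.

## 4 SAVE: Performance Analysis

The analysis uses one function and one constant:

$$G(\boldsymbol q)=\sum_jh_j(\boldsymbol q)-\sum_ir_i(\boldsymbol q),\qquad B=\frac{TB_1}{2},$$

where $B_1=MA_{max}^2+\sum_jN_j^2b_{max}^2+(M^2+M)\mu_{max}^2$. The constant of [1] is

$$B_2=B_1+\frac{T-1}{2}\Big(MA_{max}^2+\sum_j\big[N_j^2b_{max}^2+(M^2+M)\mu_{max}^2\big]\Big)\ \ge\ B+\frac{B_1}{2}.$$

Hence every bound below also holds with $B_2$ in place of $B$.

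### 4.1 Drift over a Frame

Let $L(t)=\frac12\|\boldsymbol Q(t)\|^2$. The first lemma is the standard quadratic drift calculation [2], applied to a whole frame at once.

**Lemma 1.** *Under SAVE, for every $K\ge1$,*

$$\frac{V}{KT}\sum_{\tau<KT}\mathbb E\{f(\tau)\}\le B+\frac{L(0)}{KT}+\frac1K\sum_{k<K}\mathbb E\big\{G(\boldsymbol Q(kT))+\boldsymbol\lambda\cdot\boldsymbol Q(kT)\big\}.\tag{6}$$

**Proof.** Fix a frame $k$ and let $\boldsymbol q=\boldsymbol Q(kT)$. Let $\boldsymbol a$ and $\boldsymbol s$ be the input and service offered to the queues over this frame:

$$a_i^F=\sum_\tau A_i(\tau),\quad a_j^B=\sum_{\tau,i}\mu_{ij}(\tau),\quad s_i^F=\sum_{\tau,j}\mu_{ij}(\tau),\quad s_j^B=\sum_\tau N_j(\tau)b_j(\tau).$$

We have $a_i^F\le TA_{max}$, $\sum_ja_j^B\le TM\mu_{max}$, $s_i^F\le T\mu_{max}$, and $s_j^B\le TN_jb_{max}$. Therefore $\|\boldsymbol a\|^2+\|\boldsymbol s\|^2\le T^2B_1=2TB$.

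By induction over the slots in (1) and (2), a queue with entries $q,a,s$ ends the frame with backlog at most $\max[q-s,0]+a$. The square of this quantity is at most $q^2+a^2+s^2+2q(a-s)$. Summing over the queues gives $L(kT+T)-L(kT)\le TB+\boldsymbol q\cdot(\boldsymbol a-\boldsymbol s)$. Add $V$ times the cost of the frame and regroup:

$$\begin{aligned}&L(kT+T)-L(kT)+V\sum_\tau f(\tau)\\&\quad\le TB+\sum_\tau\Big(\boldsymbol q\cdot\boldsymbol A(\tau)-\sum_{i,j}\mu_{ij}(\tau)(q_i^F-q_j^B)+\sum_j\big[Vf_j(\tau)-q_j^BN_j(\tau)b_j(\tau)\big]\Big).\end{aligned}$$

SAVE attains (4) and (5), and the frame's arrivals and prices are independent of the past. So, given $\boldsymbol q$, each of the $T$ summands on the right has expectation $\boldsymbol\lambda\cdot\boldsymbol q+G(\boldsymbol q)$. Take expectations, sum over $k<K$, drop $\mathbb E\{L(KT)\}\ge0$, and divide by $KT$. □

### 4.2 Cost and Backlog Bounds

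The next lemma takes the place of the stationary randomized policy.

**Lemma 2 (Weak Duality).** *For every fixed $\boldsymbol q\in\mathbb R_+^{2M}$,*

$$G(\boldsymbol q)+\boldsymbol\lambda\cdot\boldsymbol q\le Vf_{av}^*,\tag{7}$$

$$G(\boldsymbol q)+\boldsymbol\nu\cdot\boldsymbol q\le Vf_{max}\quad\text{for all }\boldsymbol\nu\in\boldsymbol\Lambda.\tag{8}$$

**Proof.** Let $\Pi$ be any policy that is stable for arrivals $\boldsymbol A(\tau)$ with mean $\boldsymbol\nu$. In any slot, front end $i$ loses at most $\sum_jx_{ij}$ units of work, and

$$\sum_jx_{ij}(q_i^F-q_j^B)\le r_i(\boldsymbol q).$$

Under padding, this inequality is immediate from (4). Under idling, raise $x_{ij}$ to $\mu_{ij}$ where $q_i^F>q_j^B$ and lower it to zero elsewhere. This does not decrease the sum, and it produces a vector in $\mathcal R_i$. Hence (1) and (2) give

$$Vf(\tau)+\boldsymbol q\cdot\big[\boldsymbol Q(\tau+1)-\boldsymbol Q(\tau)\big]\ge\boldsymbol q\cdot\boldsymbol A(\tau)-\sum_ir_i(\boldsymbol q)+\sum_j\big[Vf_j(\tau)-q_j^BN_j(\tau)b_j(\tau)\big].$$

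The $j$th term of the last sum is at least the inner minimum in (5) at $n=N_j(\tau)$ and $p=p_j(\tau)$. These two variables are independent, so the term has expectation at least $h_j(\boldsymbol q)$. Take expectations and average over $\tau<t$. The backlogs telescope, leaving

$$G(\boldsymbol q)+\boldsymbol\nu\cdot\boldsymbol q\le\frac Vt\sum_{\tau<t}\mathbb E\{f(\tau)\}+\frac{\mathbb E\{\boldsymbol q\cdot\boldsymbol Q(t)\}}{t}.$$

By (3), $\mathbb E\{\boldsymbol q\cdot\boldsymbol Q(t)\}$ is bounded along some sequence $t\to\infty$. Therefore

$$G(\boldsymbol q)+\boldsymbol\nu\cdot\boldsymbol q\le Vf_{av}^\Pi\le Vf_{max}.$$

For the actual arrival process, the infimum over $\Pi$ gives (7). The left side is continuous in $\boldsymbol\nu$, so the bound $Vf_{max}$ extends to the closure $\boldsymbol\Lambda$, which gives (8). □

**Theorem 1 (Performance of SAVE).** *In the model of Section 2, under either routing convention and for any $V>0$, SAVE satisfies the following.*

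*(a) Its cost obeys*

$$f_{av}^{\rm SAVE}\le f_{av}^*+\frac BV.\tag{9}$$

*(b) If $\boldsymbol\lambda+\epsilon\mathbf 1\in\boldsymbol\Lambda$ for some $\epsilon>0$, then*

$$\overline Q_T\le\frac{B+Vf_{max}}{\epsilon}.\tag{10}$$

**Proof.** Inequalities (7) and (8) are deterministic and hold for all $\boldsymbol q$, so they apply at $\boldsymbol q=\boldsymbol Q(kT)$.

For (a), insert (7) into (6) and let $K\to\infty$. Since $f$ is bounded, an incomplete last frame does not affect the time average.

For (b), insert (8) into (6) and use $f\ge0$. For every $\boldsymbol\nu\in\boldsymbol\Lambda$, this gives

$$(\boldsymbol\nu-\boldsymbol\lambda)\cdot\frac1K\sum_{k<K}\mathbb E\{\boldsymbol Q(kT)\}\le B+Vf_{max}+\frac{L(0)}{KT}.\tag{11}$$

Take $\boldsymbol\nu=\boldsymbol\lambda+\epsilon\mathbf 1$ and let $K\to\infty$. □

This completes the main proof. The rest of the analysis concerns the hypotheses as printed in [1].

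### 4.3 Extension to Front-End Slack

Let $\lambda_{max}=\max_i\lambda_i$, and let $c_{min}=\min_jN_jb_{max}$ be the smallest cluster capacity.

**Corollary 1.** *In the setting of Theorem 1, suppose $\boldsymbol\lambda+\epsilon\mathbf 1^F\in\boldsymbol\Lambda$ for some $\epsilon>0$. Then (10) holds for the total front-end backlog. If also $c_{min}>0$ and each $\mathcal R_i$ contains the zero vector (which is automatic under idling), then*

$$\overline Q_T\le\Big(1+\frac{\lambda_{max}+\epsilon}{c_{min}}\Big)\frac{B+Vf_{max}}{\epsilon}.\tag{12}$$

**Proof.** Write $C$ for the right side of (11). Write $Z^F$ and $Z^B$ for the front-end and back-end totals of the averaged backlog vector in (11). The choice $\boldsymbol\nu=\boldsymbol\lambda+\epsilon\mathbf 1^F$ gives $Z^F\le C/\epsilon$.

Under the additional assumptions, $c_{min}\mathbf 1^B\in\boldsymbol\Lambda$. Indeed, constant arrivals at these rates are stabilized by routing nothing and running all servers at full speed. This choice of $\boldsymbol\nu$ gives

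$$c_{min}Z^B\le C+\lambda_{max}Z^F\le(\lambda_{max}+\epsilon)\,C/\epsilon.$$

Add the bounds on $Z^F$ and $Z^B$, and let $K\to\infty$. □

## 5 Counterexamples

Both examples are deterministic, have $T=T_1=1$, and start with empty queues. Each site has one server that is always active, with $P_j(1,b)=b$. Thus SAVE serves nothing at site $j$ when $Q_j^B<Vp_j$, and runs at full speed when $Q_j^B>Vp_j$.

### 5.1 The Impact of the Slack Condition

**Proposition 1.** *With slack $\epsilon$ at the front ends only, the bound $\overline Q_T\le(B_2+Vf_{max})/\epsilon$ can fail under either routing convention.*

**Proof.** Take $M=1$, $\mathcal R_1=[0,1]$, price $1$, and $A_{max}=\mu_{max}=b_{max}=1$. Then $f_{max}=1$ and $B_2=4$. Let $A_1(t)\equiv\lambda_1\in(0,1)$ and $V>2$. Constant arrivals at rate $1$ can be stabilized, so the front-end slack is $\epsilon=1-\lambda_1$. SAVE routes at rate $1$ when $Q^F>Q^B$ and at rate $0$ when $Q^F<Q^B$.

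The back-end queue must reach $V$. Otherwise nothing is ever served, so $Q^F\to\infty$. One unit is then routed in every sufficiently late slot, which forces $Q^B\to\infty$, a contradiction.

After reaching $V$, the back-end queue stays at or above $V-1$, because it decreases only from levels at least $V$ and by at most $1$. From then on, $Q^F$ increases by $\lambda_1$ whenever it is below $V-1$. So it reaches $V-1$ and afterwards stays at or above $V-2$. Hence

$$\overline Q_T\ge2V-3.$$

For $\lambda_1=1/4$ and $V=20$, this gives $\overline Q_T\ge37$, whereas $(B_2+Vf_{max})/\epsilon=32$. □

In this example, (12) reads $\overline Q_T\le2(V+2)/(1-\lambda_1)$. The ratio of this bound to $2V-3$ tends to $1$ as $V\to\infty$ and $\lambda_1\to0$, so Corollary 1 is asymptotically tight here.

### 5.2 The Impact of the Routing Convention

**Proposition 2.** *If only real work moves but links cannot be switched off individually, the bound $f_{av}^{\rm SAVE}\le f_{av}^*+B_2/V$ can fail, even with slack at every queue.*

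**Proof.** Take $M=2$, $b_{max}=4$, prices $p_1=1$ and $p_2=2$, arrivals $A_1\equiv1$ and $A_2\equiv0$, and $\mathcal R_1=\mathcal R_2=\{(0,0),(1,1)\}$. A front end that is short of work fills its link to site 1 first. Routing and serving at full rate shows that there is slack $1/2$ at every queue.

The policy that always chooses $(1,1)$, with $b_1=1$ and $b_2=0$, sends all work to site 1 and is stable. Hence $f_{av}^*\le1$.

Now run SAVE with $V\ge8$. The back-end queues never exceed $2V+1$. Above that level front end 1 sends two units per slot, so it too is bounded. Work is therefore routed at long-run rate $1$, with at least half going to site 1. It follows that $Q_1^B$ reaches $V$, and afterwards it stays at or above $V-4\ge4$.

From then on, front end 1 routes only when $2Q_1^F\ge Q_1^B+Q_2^B\ge4$, so every transfer delivers one unit to each site. Each site thus serves work at long-run rate $1/2$, and $f_{av}^{\rm SAVE}\ge3/2$. This violates the bound once $V>2B_2$. □

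## 6 Related Work

Quadratic drift analysis of queueing networks goes back to Tassiulas and Ephremides [7], and the drift-plus-penalty method is developed in [2], [3]. The multi-slot queue inequality and the squaring step in Lemma 1 come from that literature, and we claim no novelty for them. The model, the algorithm, and the form of the bounds are due to Yao et al. [1]. Their analysis uses a drift lemma, a second lemma that freezes the backlogs over a frame, and the existence theorem for stationary randomized policies.

The simplest earlier treatment that we know of is Neely's [4], for a single time scale. It forms the convex set of achievable one-slot expectations and optimizes over its closure. It cites [3] for the fact that this optimum equals the optimum over all policies, and then passes to a limit of randomized decisions. Lemma 2 replaces all of these steps, including the cited one. It uses no set of achievable expectations, no convexity, and no construction of a policy.

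The closest work is by Huang and Neely [5]. They bound the drift by the dual function, and they use inequalities of the forms (7) and (8), namely their Corollary 1 and their inequality (39). That organization of the argument is theirs. They obtain the first inequality from a convexified program, Carathéodory's theorem, and the absence of a duality gap. They obtain the second by assuming a stationary randomized policy with slack. Their analysis in [6] also passes through a convexified program. Here both inequalities follow directly from the definitions of $f_{av}^*$ and $\boldsymbol\Lambda$.

Weak duality without convexity is used in the same spirit by Balseiro, Lu, and Mirrokni [8] for finite-horizon online allocation. Following a fixed weighted sum of queues is also a familiar way to prove lower bounds that hold for all policies; see, for example, [9]. Lemma 2 combines these two ideas.

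## 7 Conclusions

The guarantees of SAVE follow from two telescoping sums: a quadratic one along the trajectory of SAVE, and a linear one along the trajectory of an arbitrary stable policy. Under the conventions of Section 2.3, they give the cost bound of [1] with a smaller constant, and likewise its backlog bound when every queue has slack. With front-end slack alone, the printed backlog bound is false, and (12) replaces it under the assumptions of Corollary 1. We have not treated the extensions in [1] to inexact backlog estimates and Markovian inputs.

## References

[1] Y. Yao, L. Huang, A.B. Sharma, L. Golubchik, and M.J. Neely, "Power Cost Reduction in Distributed Data Centers: A Two-Time-Scale Approach for Delay Tolerant Workloads," *IEEE Trans. Parallel and Distributed Systems,* doi:10.1109/TPDS.2012.341.

[2] L. Georgiadis, M.J. Neely, and L. Tassiulas, "Resource Allocation and Cross-Layer Control in Wireless Networks," *Foundations and Trends in Networking,* vol. 1, no. 1, 2006.

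[3] M.J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

[4] M.J. Neely, "A Simple Convergence Time Analysis of Drift-Plus-Penalty for Stochastic Optimization and Convex Programs," arXiv:1412.0791, 2014.

[5] L. Huang and M.J. Neely, "Max-Weight Achieves the Exact $[O(1/V),O(V)]$ Utility-Delay Tradeoff under Markov Dynamics," arXiv:1008.0200, 2010.

[6] L. Huang and M.J. Neely, "Utility Optimal Scheduling in Processing Networks," arXiv:1010.1862, 2010.

[7] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Trans. Automatic Control,* vol. 37, no. 12, 1992.

[8] S. Balseiro, H. Lu, and V. Mirrokni, "The Best of Many Worlds: Dual Mirror Descent for Online Allocation Problems," arXiv:2011.10124, 2020.

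[9] A. Eryilmaz and R. Srikant, "Asymptotically Tight Steady-State Queue Length Bounds Implied by Drift Conditions," arXiv:1104.0327, 2011.
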